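# Linear Tubes Can Be Arbitrarily Conservative under A Priori Unknown Time Variation: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust reference governors and online controllers commonly reject disturbances by a linear feedback. This article determines the cost of this choice when the system matrices are time-varying, measured at each step, but a priori unknown. We assume state measurements and symmetric, compact, convex constraint and disturbance sets. With $n$ states and horizon $T$, linear controllers with arbitrary memory and gain scheduling lose at most a factor $\sqrt{nT}$ in tolerable disturbance size against nonlinear ones, and this order is attained for every $n\ge6$. There is a six-state system that a nonlinear feedback keeps within its constraints forever, although no linear controller tolerates any positive disturbance level. If the linear controller alone is given a preview of $h$ steps, the worst-case loss has order $\sqrt{nT/h}$ for zonoidal disturbance sets, $n\ge6$ and $T\ge nh$. For costs that are smooth and strongly convex at steady state, we also give a safe online controller that needs only a nonlinear contractive tube. Its dynamic regret is linear in a path length and in the magnitude of the disturbances.

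## I. INTRODUCTION

Controllers based on online convex optimization (OCO) can cope with cost functions that are revealed during operation, and several of them enforce hard constraints in spite of disturbances [1]–[3]. These schemes share one component with robust reference governors [4] and much of robust predictive control [5]. Safety is certified by a *linear tube*, i.e., by bounding the response of a controller that is linear in the disturbances. Nonhoff, Al Torshan and Müller [1] combine such a tube with online gradient descent and a governor built on a $\lambda$-contractive set. They name time-varying linear systems as a direction for further work.

In an online problem, the future system matrices are typically no better known than the future costs. It is natural to keep the architecture of [1] and to schedule the linear feedback on the measured matrices. This raises a question that precedes any regret analysis: if some controller can satisfy the constraints, by how much must the disturbances shrink before a linear tube exists?

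For time-invariant plants, linear controllers are optimal against bounded disturbances in special cases [6], but not in general [7]. In robust optimization, affine policies are optimal for a class of multistage problems with a scalar state [8]. In two-stage problems they can lose a factor of order $\sqrt{k}$, where $k$ uncertain quantities are revealed at once [9]. Multistage bounds for piecewise affine policies, in terms of the total dimension of the uncertainty, are given in [10]. Read as control problems, the instances of [9] have a state dimension that grows with the loss.

A second line of research concerns uncertain and switched plants. If the parameters are not measured, nonlinear feedback can be necessary even for stabilization [11], [12]. If a switching parameter is measured, linear dynamic controllers suffice for stabilization [13]. Nonlinear [14] and linear [15] designs for bounded disturbances are available, as are linear designs with parameter preview [16]. To the best of our knowledge, it was not known whether the loss of linear control under measured time variation is bounded in terms of the state dimension.

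In this work, we show that it is not, and we find its order. Assume state measurements and symmetric, compact, convex sets. Let $\tau$ be the horizon $T$, or $\sum_{k=1}^T\lambda^{2k}$ if the nonlinear benchmark must be $\lambda$-contractive in the sense of [1].

- The loss is at most $\sqrt{n\tau}$ (Theorem 1).
- If the linear controller has a preview of $h$ steps and the disturbance sets are zonoids, the loss is $O(n+\sqrt{n\tau/h})$ (Theorem 2).
- For every $n\ge6$, there are systems with a loss of order at least $\sqrt{n\tau/h}$ whenever $\tau\ge3h$ (Theorem 4, the main result). For $\tau=\infty$, the loss is infinite, and neither polynomial controllers of bounded degree nor controllers with finite incremental gain avoid it (Corollary 2).
- Under regularity of the costs, a nonlinear $\lambda$-contractive tube suffices for safety and for a regret bound of the form obtained in [1] (Theorem 3).

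The proofs borrow several ideas. The nonlinear feedback in Theorem 4 keeps increments orthogonal to their running sum, as in Blackwell's approachability [17] and Uchiyama's construction [18]. The factor $\sqrt n$ in that theorem comes from Sobczyk's Hadamard projection [19]. The upper bounds use causal versions of the Kadets–Snobar estimate [20] and of the little Grothendieck inequality [21], and a time-varying form of the comparison of peak and energy gains in [22]. The governor is a variant of the tracking law of Blanchini and Miani [23].

Section II states the problem. Section III constructs the linear and nonlinear tubes, and Section IV proves their guarantees. Section V contains the example that makes the upper bounds sharp, and Section VI concludes.

*Notation:* The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For a compact convex set $\mathcal C=-\mathcal C$, $\|\cdot\|_{\mathcal C}$ is the norm on $\operatorname{span}\mathcal C$ with unit ball $\mathcal C$, and $\mathcal C^\circ$ is the polar set. The Minkowski sum, Pontryagin difference and Euclidean projection are $\oplus$, $\ominus$ and $\Pi$. A zonotope is a finite sum of segments $[-g,g]$, and a zonoid is a Hausdorff limit of zonotopes. Boxes and ellipsoids centered at the origin are zonoids.

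## II. SETTING

We study the system

$$x_{t+1}=A(\theta_t)x_t+B(\theta_t)u_t+w_t,\qquad x_0=0, \tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and disturbance $w_t\in\mathcal W(\theta_t)$. The parameter sequence belongs to a known set $\mathcal S\subseteq\Theta^{\mathbb N}$, which may encode rate bounds or other prior knowledge. We write $F(\theta):=[A(\theta)\ \ B(\theta)]$. The constraints are

$$z_t:=(x_t,u_t)\in\mathcal Z. \tag{2}$$

The output constraint of [1] corresponds to $\mathcal Z=\{(x,u):C_ox+Du\in\mathcal Y\ominus D_w\mathcal W\}$.

**Assumption 1.** The sets $\mathcal Z$ and $\mathcal W(\theta)$ are nonempty, compact, convex and symmetric about the origin, and $0\in\operatorname{int}\mathcal Z$.

Since $x_t$ and $\theta_t$ are measured, all past disturbances can be recovered from (1).

**Definition 1.** A controller with preview $h\ge1$ determines $u_t$ from $\theta_0,\dots,\theta_{t+h-1}$ and $w_0,\dots,w_{t-1}$. It is *linear* if

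$$u_t=\sum_{s<t}\Phi_{t,s}(\theta_0,\dots,\theta_{t+h-1})\,w_s \tag{3}$$

for arbitrary matrix-valued functions $\Phi_{t,s}$. Its *gain* on a horizon $T\in\mathbb N\cup\{\infty\}$ is the supremum of $\|z_t\|_{\mathcal Z}$ over $t\le T$ and over all admissible parameters and disturbances.

For $h=1$, only present and past parameters are known. After rescaling, a controller with gain $\Gamma$ satisfies (2) for the disturbance sets $\mathcal W(\theta)/\Gamma$. Hence, ratios of optimal gains are ratios of tolerable disturbance sizes.

The class (3) contains every gain-scheduled linear controller, whether static or dynamic. Offsets do not help. If an affine controller satisfies (2) from some initial state, then its linear part generates $\frac12(z_t(w)-z_t(-w))\in\mathcal Z$ and has gain at most one. Thus, a scheme that is initialized by exhibiting a safe affine continuation needs a linear controller of gain at most one. This applies in particular to the maximal output admissible set used in [1].

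As in [1], contraction at a rate $\lambda\in(0,1]$ is expressed by the scaled system

$$x_{t+1}=\tfrac1\lambda\big(F(\theta_t)z_t+w_t\big),\qquad x_0=0. \tag{4}$$

We compare two quantities:

- $\Gamma_{\rm lin}^h$ is the infimal gain of (1) over linear controllers with preview $h$.
- $\Gamma_{\rm nl}$ is the infimal gain of (4) over all controllers with $h=1$.

For $\lambda=1$, both refer to the same system. The effective horizon is

$$\tau:=\sum_{k=1}^T\lambda^{2k}.$$

It equals $T$ for $\lambda=1$, and $\lambda^2/(1-\lambda^2)$ for $\lambda<1$ and $T=\infty$.

## III. LINEAR AND NONLINEAR TUBES

We first reduce the design of a linear tube to an averaged problem on a finite tree. We then construct a state feedback for that problem, and finally introduce the nonlinear alternative.

### A. Scenario trees

Let $\mathcal S$ and $T$ be finite, and divide time into blocks $\{qh,\dots,qh+h-1\}$. A *node* $i$ consists of a time $t_i\le T$ and an admissible parameter history up to the end of the block containing $t_i$. The nodes form a tree, possibly with several roots, which branches only between blocks. We write $s\prec i$ if $s$ is a strict ancestor of $i$. Each node $i$ determines a matrix $F_i$ and a set $\mathcal W_i$.

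Assign one disturbance $w_s\in\mathcal W_s$ to each node. A controller with $h=1$ then produces one vector $z_i$ at each node, and $z_i$ depends only on the $w_s$ with $s\prec i$. Conversely, a rule for the inputs with this dependence can be implemented with preview $h$.

A *response* at $s$ assigns to each $w\in\operatorname{span}\mathcal W_s$, linearly in $w$, an undisturbed trajectory $(z_i^s(w))_{i\succ s}$ of (4) that has state $w/\lambda$ at the children of $s$. One response at each node defines a linear controller for (1), whose trajectory is

$$z_i=\sum_{s\prec i}\lambda^{t_i-t_s}z_i^s(w_s).$$

A *test* $j$ consists of a node $i_j$, at time $t_j$, and a vector $\ell_j\in\mathcal Z^\circ$. The gain of the linear controller is $\sup_jf_j$, where

$$f_j:=\sum_{s\prec i_j}\lambda^{t_j-t_s}N_s(j),\qquad N_s(j):=\max_{w\in\mathcal W_s}|\ell_j^\top z^s_{i_j}(w)|. \tag{5}$$

We set $N_s(j):=0$ unless $s\prec i_j$. A *weighting* is a finite family of tests with weights $\mu_j>0$ that sum to one.

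**Lemma 1.** Suppose Assumption 1 holds, and let $\mathcal S$ and $T$ be arbitrary. Assume that for every finite subset of $\mathcal S$, every finite horizon not exceeding $T$, and every weighting on the resulting tree, there are responses with $\sum_j\mu_jf_j\le\Gamma$. Then $\Gamma^h_{\rm lin}\le\Gamma$.

*Proof.* Fix a finite tree and $\delta\in(0,1)$. At each node, take finitely many tests whose vectors satisfy $\max_\ell\ell^\top z\ge(1-\delta)\|z\|_{\mathcal Z}$ for all $z$. The responses form an affine space on which every $f_j$ is convex. The minimax theorem yields

$$\inf\max_jf_j=\sup_\mu\inf\sum_j\mu_jf_j\le\Gamma.$$

Letting $\delta\to0$, the infimal gain on the tree is at most $\Gamma$.

In the general case, regard each value of each $\Phi_{t,s}$, restricted to $\operatorname{span}\mathcal W(\theta_s)$, as a separate unknown. Since $\mathcal Z$ is bounded, a gain of at most $\Gamma+1$ confines this unknown to a compact set containing zero. The product of these sets is compact by Tychonoff's theorem. For a given time, parameter sequence, disturbance sequence and $\delta\in(0,1)$, the requirement $\|z_t\|_{\mathcal Z}\le\Gamma+\delta$ defines a closed subset of the product. By the first part, any finitely many of these requirements can be met. Hence, all of them can be met simultaneously. ∎

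### B. Design of the linear feedback

The next lemma converts a nonlinear controller with bounded peaks into a linear state feedback with bounded energy gain.

**Lemma 2.** Fix a finite tree and a weighting. At each node $s$ that has children, let $\mathcal W_s/\lambda=\bigoplus_{k\in\mathcal K_s}[-g_k,g_k]$, with disjoint finite index sets $\mathcal K_s$. Suppose some controller with $h=1$ has gain at most one for (4), and let $\gamma>\sqrt{\pi/2}$. Then there are matrices $K_i$ and weights $\nu_k>0$ with $\sum_k\nu_k\le1$ such that

$$\sum_j\mu_j(\ell_j^\top z_{i_j})^2\le\gamma^2\sum_k\nu_k\omega_k^2 \tag{6}$$

for all real numbers $\omega_k$. Here, $z$ is the trajectory of (4) with $u_i=K_ix_i$ and $w_s=\lambda\sum_{k\in\mathcal K_s}\omega_kg_k$.

*Proof.* Let $J:=[I_n\ \ 0]$, and let $C_i$ have the rows $\sqrt{\mu_j}\,\ell_j^\top$ of the tests at $i$. Let $E_i$ stack one copy of $I_n$ for each child of $i$, and set

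$$R_i:=\begin{bmatrix}E_iF_i/\lambda\\ C_i\end{bmatrix},\qquad \hat g_k:=\begin{bmatrix}E_ig_k\\0\end{bmatrix}\quad(k\in\mathcal K_i).$$

We seek matrices $S_i\succeq0$ of size $n+m$ and numbers $\sigma_k>0$ with $\sum_k1/\sigma_k\le1$ such that

$$R_iS_iR_i^\top+\sum_{k\in\mathcal K_i}\sigma_k\hat g_k\hat g_k^\top\prec\operatorname{diag}\big((X_c)_{c\text{ child of }i},\ \gamma^2I\big) \tag{7}$$

at every node, where $X_c:=JS_cJ^\top$. The unknowns range over a convex set, and (7) is affine in them.

First, we show that (7) is feasible. Otherwise, separation from the cone of negative definite tuples gives matrices $M_i\succeq0$, not all zero, whose total inner product with the differences of the left and right sides of (7) is always nonnegative.

Regard $M_i$ as the covariance of a centered Gaussian vector $((p_c)_c,\psi_i)$, partitioned as in (7). Set $p_i:=0$ at the roots, and define

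$$\Sigma_i:=\operatorname{Cov}p_i,\qquad q_i:=\sum_{c\text{ child of }i}p_c,\qquad \zeta_i:=\tfrac1\lambda F_i^\top q_i+C_i^\top\psi_i.$$

With $v_k:=\mathbb E(g_k^\top q_i)^2$ for $k\in\mathcal K_i$ and $e:=(\sum_i\mathbb E\|\psi_i\|^2)^{1/2}$, the separation inequality reads

$$\sum_i\operatorname{tr}\big[S_i(\operatorname{Cov}\zeta_i-J^\top\Sigma_iJ)\big]+\sum_k\sigma_kv_k\ge\gamma^2e^2.$$

Minimizing over $S_i$ and $\sigma_k$ gives

$$\operatorname{Cov}\zeta_i\succeq J^\top\Sigma_iJ,\qquad\sum_k\sqrt{v_k}\ge\gamma e. \tag{8}$$

The first inequality lets us generate the Gaussian vectors along the tree. Given $p_i$, draw $\zeta_i$ as $J^\top p_i$ plus a fresh centered Gaussian vector with covariance $\operatorname{Cov}\zeta_i-J^\top\Sigma_iJ$. Then draw $((p_c)_c,\psi_i)$ from its conditional law given $\zeta_i$.

Apply the given controller to (4) with the admissible disturbances

$$w_i=\lambda\sum_{k\in\mathcal K_i}\operatorname{sign}(g_k^\top q_i)\,g_k.$$

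The vector $z_i$ depends only on draws at strict ancestors of $i$. Therefore, $\mathbb E\,\zeta_i^\top z_i=\mathbb E\,p_i^\top x_i$, and (4) implies

$$\sum_{c\text{ child of }i}\mathbb E\,p_c^\top x_c=\mathbb E\,p_i^\top x_i-\mathbb E\,\psi_i^\top C_iz_i+\sqrt{2/\pi}\sum_{k\in\mathcal K_i}\sqrt{v_k}.$$

When we sum over all nodes, the terms $\mathbb E\,p_i^\top x_i$ cancel. Since $z_i\in\mathcal Z$, we have $\sum_i\|C_iz_i\|^2\le1$, and hence $\sqrt{2/\pi}\sum_k\sqrt{v_k}\le e$. Together with (8) and $\gamma>\sqrt{\pi/2}$, this forces $e=0$. Thus, every $\psi_i$ vanishes. Induction from the leaves, using the first part of (8), shows that every $p_i$ vanishes too. All $M_i$ are then zero, a contradiction.

Second, take a solution of (7) and put $\nu_k:=1/\sigma_k$. At every node other than a root, $X_i\succ0$. Let $K_i$ be the lower left block of $S_i$ multiplied from the right by $X_i^{-1}$, and let $K_i:=0$ at the roots. A Schur complement gives

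$$S_i\succeq\begin{bmatrix}I\\K_i\end{bmatrix}X_i\begin{bmatrix}I\\K_i\end{bmatrix}^\top.$$

Recall that $RR^\top\prec D$ implies $\|D^{-1/2}R\|\le1$. Applied to (7), this yields

$$\sum_{c\text{ child of }i}x_c^\top X_c^{-1}x_c+\gamma^{-2}\|C_iz_i\|^2\le x_i^\top X_i^{-1}x_i+\sum_{k\in\mathcal K_i}\nu_k\omega_k^2$$

along the closed loop. At the roots, $z_i=0$ and the first term on the right is omitted. Summation over all nodes proves (6). ∎

### C. OCO scheme with a nonlinear tube

**Lemma 3.** Suppose Assumption 1 holds, $\mathcal S=\Theta^{\mathbb N}$, and some controller with $h=1$ has gain at most one for (4) with $T=\infty$. Then there is a nonempty, compact, convex, symmetric set $\mathcal C$ with the following property. For every $x\in\mathcal C$ and $\theta\in\Theta$, some $u$ satisfies

$$(x,u)\in\mathcal V(\theta):=\{z\in\mathcal Z:\ F(\theta)z\oplus\mathcal W(\theta)\subseteq\lambda\mathcal C\}. \tag{9}$$

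*Proof.* Let $\mathcal C$ be the closed convex hull of all states reached by (4) under this controller and of their negatives. A reached state $x_t$ does not depend on $\theta_t$, so the controller supplies an input satisfying (9) for each $\theta$. The property passes to negatives and convex combinations, and to limits because $\mathcal Z$ is compact. ∎

Fix any set $\mathcal C$ with this property. The admissible steady states are

$$\mathcal E(\theta):=\{(x,u)\in\mathcal V(\theta):\ x=A(\theta)x+B(\theta)u\}.$$

This set is compact and convex. It contains the origin, because $\mathcal V(\theta)$ is nonempty, convex and symmetric. A cost function $L_t(z)$ is revealed after $u_t$ has been applied.

**Assumption 2.** Each $L_t$ is differentiable and $l_L$-Lipschitz on $\mathcal Z$. On each $\mathcal E(\theta)$, it is $\alpha_L$-strongly convex with an $l_g$-Lipschitz gradient. The constants $l_L$ and $0<\alpha_L\le l_g$ do not depend on $t$ or $\theta$.

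> **Algorithm 1: OCO with a nonlinear tube**
>
> Set $r_0=0$. At each time $t$, given $x_t$ and $\theta_t$:
>
> **[S1] Gradient step** (for $t\ge1$). Compute $r_t'=\Pi_{\mathcal E(\theta_t)}(r_{t-1})$ and $r_t=\Pi_{\mathcal E(\theta_t)}\big(r_t'-l_g^{-1}\nabla L_{t-1}(r_t')\big)$.
>
> **[S2] Governor.** Write $r_t=(\bar x_t,\bar u_t)$. Find the smallest $\alpha_t\in[0,1]$ such that $x_t=(1-\alpha_t)\bar x_t+\alpha_tx_t'$ for some $x_t'\in\mathcal C$.
>
> **[S3] Control input.** Choose $u_t'$ with $(x_t',u_t')\in\mathcal V(\theta_t)$ and apply $u_t=(1-\alpha_t)\bar u_t+\alpha_tu_t'$.

## IV. THEORETICAL ANALYSIS

We begin with the loss of linear control when no future parameters are available. In the next two proofs, we may assume $\Gamma_{\rm nl}<\infty$. By rescaling $\mathcal Z$, it suffices to bound $\Gamma^h_{\rm lin}$ when some controller with $h=1$ has gain at most one for (4).

**Theorem 1.** Suppose Assumption 1 holds and $\tau<\infty$. Then

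$$\Gamma^1_{\rm lin}\le\sqrt{n\tau}\;\Gamma_{\rm nl}.$$

*Proof.* Fix a finite tree with $h=1$ and a weighting. For vectors indexed by the tests, let $\|y\|_\mu^2:=\sum_j\mu_jy_j^2$. We call $(\ell_j^\top z_{i_j})_j$ the output of a trajectory $z$.

Consider the trajectories of (4) that have a single disturbance $w$, at a node $s$, and nonzero inputs only at nodes $i\succ s$. Their outputs form an affine subspace whose direction does not depend on $w$. Its element of least norm, $G_sw$, is therefore linear in $w$. By choosing trajectories for a basis of $\operatorname{span}\mathcal W_s$, we obtain a response at $s$ with output $G_sw$. We use these responses. Let

$$\beta_s:=\max_{w\in\mathcal W_s}\|G_sw\|_\mu,$$

attained at $w_s^*$. The range of $G_s$ has an orthonormal basis $(e_k)$ with at most $n$ elements. By the Cauchy–Schwarz inequality, $N_s(j)^2\le\beta_s^2\sum_ke_k(j)^2$. Hence,

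$$\|N_s\|_\mu^2\le n\beta_s^2. \tag{10}$$

Now apply the nonlinear controller to (4) with $w_s=\epsilon_sw_s^*$, where the $\epsilon_s$ are independent uniform signs. Its output $y$ satisfies $\|y\|_\mu\le1$. Since the dynamics are linear, $(\mathbb E\,\epsilon_sz_i)_i$ is a trajectory with the single disturbance $w_s^*$. Its inputs vanish unless $i\succ s$, by causality. Thus, $\|\mathbb E\,\epsilon_sy\|_\mu\ge\beta_s$, and Bessel's inequality gives

$$\sum_s\beta_s^2\le\mathbb E\|y\|_\mu^2\le1. \tag{11}$$

A node has one ancestor at each earlier time, so (5) implies $f_j^2\le\tau\sum_sN_s(j)^2$. With (10) and (11), we get $\sum_j\mu_jf_j\le\sqrt{n\tau}$. Lemma 1 completes the proof. ∎

Preview divides the effective horizon by $h$.

**Theorem 2.** Suppose Assumption 1 holds, $\tau<\infty$, and every $\mathcal W(\theta)$ is a zonoid. Then

$$\Gamma^h_{\rm lin}\le\sqrt{\pi/2}\,\Big(4n+\sqrt{n(1+\tau/h)}\Big)\,\Gamma_{\rm nl}. \tag{12}$$

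Without the zonoid condition, (12) holds with an additional factor $\sqrt n$.

*Proof.* For every $\delta>0$, a zonoid $\mathcal W$ contains a zonotope $\mathcal W'$ with $\mathcal W\subseteq(1+\delta)\mathcal W'$. By John's theorem, a general $\mathcal W$ contains an ellipsoid $\mathcal W'$ with $\mathcal W\subseteq\sqrt n\,\mathcal W'$. Gains are monotone in the disturbance sets, and linear gains are homogeneous in them. It therefore suffices to treat zonotopes.

Fix a finite tree and a weighting, and use the responses of the state feedback from Lemma 2. Let $\phi_{jk}$ be the value of $\ell_j^\top z_{i_j}$ in (6) when $\omega_k=1$ and all other coefficients vanish. Let $t_k$ be the time of the node that carries $g_k$. We have to bound

$$\sum_j\mu_jf_j=\sum_{j,k}\mu_j\lambda^{t_j-t_k}|\phi_{jk}|. \tag{13}$$

By (6), the matrix $M_{jk}:=\sqrt{\mu_j/\nu_k}\,\phi_{jk}$ has norm at most $\gamma$.

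Call the chain of nodes with a common parameter history a *segment*. For a segment $\mathcal B$, let $\mu(\mathcal B)$ and $\nu(\mathcal B)$ be the total weights of its tests and generators, and let $t_{\mathcal B}$ be its last time.

First, consider the pairs in (13) with $k$ in $\mathcal B$ and $j$ in a later segment descending from $\mathcal B$, written $j\succ\mathcal B$. The corresponding submatrix of $M$ factors through the state at time $t_{\mathcal B}+1$. Its rank is at most $n$, and its Frobenius norm is at most $\gamma\sqrt n$. These pairs contribute at most

$$\gamma\sqrt{n\,\nu(\mathcal B)}\,\Big(\sum_{j\succ\mathcal B}\mu_j\lambda^{2(t_j-t_{\mathcal B})}\Big)^{1/2}.$$

For fixed $j$, the numbers $t_j-t_{\mathcal B}$ lie in $\{1,\dots,T\}$ and are spaced $h$ apart. Hence, $\sum_{\mathcal B\prec j}\lambda^{2(t_j-t_{\mathcal B})}\le1+\tau/h$. Summing over $\mathcal B$ with the Cauchy–Schwarz inequality gives a total of at most $\gamma\sqrt{n(1+\tau/h)}$.

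Second, consider the pairs within one segment $\mathcal B$. Partition an interval of length $\mu(\mathcal B)+\nu(\mathcal B)$ into subintervals $I_j$ of length $\mu_j$ and $I_k'$ of length $\nu_k$. Order them by time, placing the tests of each node before its generators. Define $\varkappa(a,b):=\phi_{jk}/\nu_k$ on $I_j\times I_k'$, and $\varkappa:=0$ elsewhere. This kernel vanishes for $a<b$, and its integral operator on $L^2$ has norm at most $\gamma$.

For any $r$, the restriction of $\varkappa$ to $a>r>b$ factors through the state at a single node, so it has rank at most $n$. Its singular value decomposition is a sum of at most $n$ products of step functions of unit $L^2$ norm, with coefficients at most $\gamma$. Consequently,

$$\int_0^\infty|\varkappa(r+q,r-q)|\,dq\le n\gamma.$$

The substitution $(a,b)=(r+q,r-q)$ has Jacobian two, and so

$$\sum_{j,k\text{ in }\mathcal B}\mu_j|\phi_{jk}|=\iint|\varkappa|\le2n\gamma\big(\mu(\mathcal B)+\nu(\mathcal B)\big).$$

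The sum over all segments is at most $4n\gamma$. Adding both parts, applying Lemma 1, and letting $\gamma\downarrow\sqrt{\pi/2}$ proves (12). ∎

If the parameter sequence is known in advance, the proof applies to every finite horizon with $h$ larger than that horizon. For zonoids, it then gives $\Gamma^1_{\rm lin}\le7n\,\Gamma_{\rm nl}$, also for $T=\infty$. Any growth of the loss with $\tau$ beyond this bound is therefore caused by the lack of foreknowledge.

We now turn to Algorithm 1. Define

$$\eta_t:=\arg\min_{z\in\mathcal E(\theta_t)}L_t(z),\qquad\tilde\eta_t:=\arg\min_{z\in\mathcal E(\theta_t)}L_{t-1}(z),$$

and let $\Delta_t:=\|\tilde\eta_t-\eta_{t-1}\|+\|\eta_t-\tilde\eta_t\|$. This is the distance traveled by the optimal steady state when first the parameter and then the cost changes. For a constant parameter, $\Delta_t=\|\eta_t-\eta_{t-1}\|$.

**Theorem 3.** Suppose $\lambda<1$, and let the hypotheses of Lemma 3 and Assumption 2 hold. Then Algorithm 1, applied to (1), is recursively feasible and satisfies (2) at all times. There are constants $c_0,c_\eta,c_w$ such that

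$$\sum_{t=0}^N\big(L_t(z_t)-L_t(\eta_t)\big)\le c_0+c_\eta\sum_{t=1}^N\Delta_t+c_w\sum_{t=0}^{N-1}\|w_t\|$$

for every $N$ and all admissible parameters, disturbances and costs.

*Proof.* If $x_t\in\mathcal C$, then $\alpha_t=1$ is feasible in [S2], and $z_t$ is a convex combination of two points of $\mathcal V(\theta_t)$. Hence, $z_t\in\mathcal Z$ and $x_{t+1}\in\lambda\mathcal C$. Since $x_0=0\in\mathcal C$, feasibility and (2) follow by induction.

The point $r_t$ minimizes

$$Q(y):=L_{t-1}(r_t')+\nabla L_{t-1}(r_t')^\top(y-r_t')+\tfrac{l_g}2\|y-r_t'\|^2$$

over $\mathcal E(\theta_t)$, where $Q\ge L_{t-1}$. Strong convexity of $Q$ and $L_{t-1}$ gives

$$L_{t-1}(\tilde\eta_t)+\tfrac{l_g}2\|r_t-\tilde\eta_t\|^2\le Q(\tilde\eta_t)\le L_{t-1}(\tilde\eta_t)+\tfrac{l_g-\alpha_L}2\|r_t'-\tilde\eta_t\|^2.$$

Let $e_t:=\|r_t-\eta_t\|$ and $\kappa:=\sqrt{1-\alpha_L/l_g}<1$. Since projections are nonexpansive, we obtain

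$$e_t\le\kappa e_{t-1}+\Delta_t,\qquad\|r_t-r_{t-1}\|\le e_t+e_{t-1}+\Delta_t. \tag{14}$$

Next, $\alpha_{t+1}$ is the Minkowski functional of $\mathcal C-\bar x_{t+1}$ evaluated at

$$x_{t+1}-\bar x_{t+1}=\alpha_t(x_t''-\bar x_{t+1})+(1-\alpha_t)(\bar x_t-\bar x_{t+1})+w_t,$$

where $x_t'':=F(\theta_t)(x_t',u_t')$. The points $x_t''$, $\bar x_t$, $\bar x_{t+1}$ and $w_t$ all lie in $\lambda\mathcal C$. In particular, $(1-\lambda)\mathcal C\subseteq\mathcal C-\bar x_{t+1}$. With $\lambda':=2\lambda/(1+\lambda)<1$, we also have

$$\big\|\bar x_{t+1}+(x_t''-\bar x_{t+1})/\lambda'\big\|_{\mathcal C}\le\lambda(2/\lambda'-1)=1.$$

Subadditivity of the Minkowski functional now yields

$$\alpha_{t+1}\le\lambda'\alpha_t+\frac{\|\bar x_t-\bar x_{t+1}\|_{\mathcal C}+\|w_t\|_{\mathcal C}}{1-\lambda}. \tag{15}$$

Finally, $L_t(z_t)-L_t(\eta_t)\le l_L(\alpha_t\operatorname{diam}\mathcal Z+e_t)$. The claim follows by summing (14) and (15), using $\alpha_0\le1$, $e_0\le\operatorname{diam}\mathcal Z$, and the equivalence of norms on $\operatorname{span}\mathcal C$. ∎

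## V. WORST-CASE EXAMPLE

Let $d\ge1$ be a power of two, and let $H$ be the symmetric Sylvester–Hadamard matrix of size $d$. Its entries are $\pm1$, $H^2=dI$, and $\operatorname{tr}H\ge0$. Thus, $P:=\frac12(I+H/\sqrt d)$ is an orthogonal projection with

$$PH=\sqrt d\,P,\qquad\operatorname{tr}P\ge d/2.$$

We identify $\mathbb C$ with $\mathbb R^2$. The state is $x=(a,b,c,\xi)\in\mathbb R^d\times\mathbb R^d\times\mathbb C^d\times\mathbb C$, of real dimension $4d+2$. The input is $u=(u^b,u^c)\in\mathbb R^d\times\mathbb C^d$.

The parameter is either a *pause* or an *active* value

$$\theta=(j,\varphi,\varepsilon)\in\{1,\dots,d\}\times\{\pm1,\pm\mathrm i\}\times[0,1],$$

and all parameter sequences are admissible. We specify the scaled system (4). System (1) is obtained by multiplying the right-hand sides by $\lambda$. During a pause, $x^+=x$. For an active value,

$$\begin{aligned}
a^+&=P\omega,\qquad \omega\in[-1,1]^d,\\
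b^+&=a+(I-P)u^b,\\
c^+&=u^c,\\
\xi^+&=\sqrt{1-\varepsilon^2}\,\xi+\tfrac\varepsilon2\big(\varphi\, b_j+\bar\varphi\, c_j\big).
\end{aligned} \tag{16}$$

The disturbance in (1) is $w=\lambda(P\omega,0,0,0)$, which ranges over a zonotope. The set $\mathcal Z$ is given by $\|a\|\le\sqrt d$ and by the bound one on the modulus of every other real or complex coordinate of $(x,u)$. Assumption 1 holds.

**Theorem 4.** For every $n\ge6$ and $\lambda\in(0,1]$, there is a system (1) with $n$ states, zonotopic disturbance sets and $\mathcal S=\Theta^{\mathbb N}$ that satisfies Assumption 1 and has the following properties.

1. A memoryless nonlinear feedback of $(x_t,\theta_t)$ satisfies (2) at all times, both for (1) and for (4). In particular, $\Gamma_{\rm nl}\le1$.
2. For all $T$ and $h$ with $\tau\ge3h$,
$$\Gamma^h_{\rm lin}\ge\frac1{131}\sqrt{\frac{n\tau}h}.$$
For $\lambda=1$ and $T=\infty$, we have $\Gamma^h_{\rm lin}=\infty$ for every finite $h$.

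*Proof.* Take the largest power of two $d$ with $4d+2\le n$, so that $n\le9d$. Use (16), and pad it with states that obey $x^+=0$ and are constrained to $[-1,1]$.

*Part 1.* Let $\operatorname{sgn}\xi:=\xi/|\xi|$ and $\operatorname{sgn}0:=1$. Consider the set of states with

$$a\in P[-1,1]^d,\qquad b\in[-1,1]^d,\qquad|\xi|\le1,\qquad c=-(\operatorname{sgn}\xi)^2\,b. \tag{17}$$

It contains the origin. During a pause, apply $u=0$. At an active step, $\xi^+$ is determined by $x$ and $\theta$, and is therefore known to the controller. Choose

$$u^b\in[-1,1]^d\ \text{ with }\ Pu^b=a,\qquad u^c=-(\operatorname{sgn}\xi^+)^2u^b.$$

Then $(x,u)\in\mathcal Z$ and $b^+=u^b$, so the conditions on $a$, $b$ and $c$ in (17) are preserved. With $\sigma:=\operatorname{sgn}\xi$, the last line of (16) becomes

$$\xi^+=\sigma\Big(\sqrt{1-\varepsilon^2}\,|\xi|+\mathrm i\,\varepsilon\, b_j\operatorname{Im}(\varphi\bar\sigma)\Big). \tag{18}$$

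Hence, $|\xi^+|^2\le(1-\varepsilon^2)+\varepsilon^2=1$, and (17) is invariant for (4). Multiplication by $\lambda$ maps (17) into itself, so the same feedback works for (1).

*Part 2.* Fix a linear controller with preview $h$ and gain $\Gamma$. Fix $\varepsilon\in(0,1]$ and an integer $M\ge1$ with $T':=(M+1)h+1\le T$, and put $\rho:=\sqrt{1-\varepsilon^2}$.

At the times $qh$, $q=0,\dots,M+1$, use the active values $(j_q,\varphi_q,\varepsilon)$, where all $j_q$ and $\varphi_q$ are independent and uniform. Pause at all other times. At an active step, the preview does not reach the next active step, and inputs during pauses have no effect.

Let disturbances $\omega_s$ act at the active steps $s=0,\dots,M-1$. By superposition,

$$\xi_{T'}=\sum_{s=0}^{M-1}\lambda^{T'-sh}R_s\omega_s, \tag{19}$$

where the row vector $R_s\in\mathbb C^{1\times d}$ describes a response of the scaled system (16), as in Section III-A. In this response, write $b=Y_{q,s}\omega_s$ and $c=Z_{q,s}\omega_s$ for the values at the active step $q$. These matrices depend only on the active values before step $q$. With the unit vectors $\mathbf e_j$,

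$$R_s=\frac\varepsilon2\sum_{q=s+2}^{M+1}\rho^{M+1-q}\,\mathbf e_{j_q}^\top\big(\varphi_qY_{q,s}+\bar\varphi_qZ_{q,s}\big). \tag{20}$$

The input at step $s+1$ is linear in $P\omega_s$. Therefore, $Y_{s+2,s}=P+(I-P)UP$ for some matrix $U$, and

$$\operatorname{tr}(Y_{s+2,s}H)=\sqrt d\,\operatorname{tr}\big(P+(I-P)UP\big)=\sqrt d\,\operatorname{tr}P.$$

Now multiply (20) by $v_s:=\bar\varphi_{s+2}H\mathbf e_{j_{s+2}}$ and take expectations. The terms with $q>s+2$ vanish, because $\varphi_q$ is centered and independent of the remaining factors. The term containing $Z_{s+2,s}$ vanishes, because $\mathbb E\,\bar\varphi_{s+2}^2=0$. What remains is

$$\mathbb E\,R_sv_s=\frac\varepsilon2\,\rho^{M-1-s}\,\frac{\operatorname{tr}P}{\sqrt d},$$

whatever the controller is.

For every realization of the parameters, both $\omega_s=\operatorname{Re}v_s$ and $\omega_s=\operatorname{Im}v_s$ are admissible disturbance sequences. Thus, (19) gives $|\sum_s\lambda^{T'-sh}R_sv_s|\le2\Gamma$. Taking expectations, we arrive at

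$$\Gamma\ge\lambda^{T'}\,\frac{\varepsilon\operatorname{tr}P}{4\sqrt d}\sum_{k=0}^{M-1}\rho^k. \tag{21}$$

Choose $\varepsilon^2=1/M$. Then $\rho^k\ge e^{-1/2}$ for $0\le k<M$, so

$$\Gamma\ge\tfrac18\,e^{-1/2}\lambda^{T'}\sqrt{dM}.$$

For $\lambda=1$ and $T=\infty$, let $M\to\infty$. Otherwise, take $M:=\lfloor\tau/h\rfloor-2$. Since $\tau\ge3h$, we have $M\ge\tau/(4h)$ and $T'\le\tau\le T$. Moreover, $\lambda^\tau\ge e^{-1/2}$, because $\ln\lambda^{-2}\le(1-\lambda^2)/\lambda^2\le1/\tau$. With $d\ge n/9$, this gives $\Gamma\ge\sqrt{n\tau/h}/(48e)$, and $48e<131$. ∎

The mechanism is visible in (18). The input is fixed before the next value of $\varphi$ is known, so it cannot cancel the effect of the disturbance on $\xi$. The nonlinear feedback instead makes this effect orthogonal to the current $\xi$ for every $\varphi$, and the effects add in squares. A linear controller treats each disturbance separately, and their effects add in absolute value.

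The loss is unbounded already for simple switched systems. Take $d=1$ and $\lambda=1$, fix $\varepsilon\in(0,1]$, and remove the pause. The system then has six states, a scalar disturbance and four modes. Only $A$ varies, and the open loop is exponentially stable under arbitrary switching. For $T=\infty$, Part 1 and (21) give

$$\Gamma_{\rm nl}\le1,\qquad\Gamma^1_{\rm lin}\ge\frac{\varepsilon}{4(1-\rho)}\ge\frac1{4\varepsilon}.$$

Combining the upper and lower bounds gives the square-root law.

**Corollary 1.** Fix $n\ge6$, $\lambda$, $T$ and $h$ with $nh\le\tau<\infty$. Over all systems with $n$ states that satisfy Assumption 1, have zonoidal disturbance sets and have $0<\Gamma_{\rm nl}<\infty$,

$$\frac1{131}\sqrt{\frac{n\tau}h}\ \le\ \sup\frac{\Gamma^h_{\rm lin}}{\Gamma_{\rm nl}}\ \le\ 7\sqrt{\frac{n\tau}h}.$$

For $h=1$, these bounds hold whenever $3\le\tau<\infty$, without the zonoid condition, and with $7$ replaced by $1$.

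*Proof.* The lower bound is Theorem 4. For $\tau\ge nh$, the factor in (12) is at most $\sqrt{\pi/2}\,(4+\sqrt2)\sqrt{n\tau/h}$. The last statement uses Theorem 1. ∎

The obstruction extends to two larger classes of controllers. Call $G$ an *incremental gain* of a controller if, for every parameter sequence, all $t\le T$ and any two admissible disturbance sequences,

$$\|z_t(w)-z_t(w')\|_{\mathcal Z}\le G\,\sup_s\|w_s-w_s'\|_{\mathcal W(\theta_s)}.$$

**Corollary 2.** Suppose Assumption 1 holds, and consider a controller for (1) with preview $h$. If it is a polynomial of degree at most $k\ge1$ in the disturbances, then its gain is at least $\Gamma^h_{\rm lin}/k$. If it has an incremental gain $G$, then $G\ge\Gamma^h_{\rm lin}$. In particular, for the system of Theorem 4 with $\lambda=1$ and $T=\infty$, no polynomial controller of bounded degree has finite gain, and no controller has a finite incremental gain.

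*Proof.* The terms of degree one of a polynomial controller form a linear controller. For $\ell\in\mathcal Z^\circ$, apply Bernstein's inequality $|p'(0)|\le k\max_{[-1,1]}|p|$ to $p(r):=\ell^\top z_t(rw)$. This proves the first claim.

For the second, take finitely many parameter sequences and a finite horizon, and assign one disturbance to each history $(\theta_0,\dots,\theta_s)$. The trajectories depend on these disturbances in a Lipschitz way. By Rademacher's theorem, they are differentiable at some relative interior point of the product of the disturbance sets. The derivative of the inputs is a linear controller with preview $h$ and gain at most $G$ on the chosen sequences. The compactness argument in Lemma 1 gives $\Gamma^h_{\rm lin}\le G$. ∎

For $\lambda<1$, the system of Theorem 4 satisfies the hypotheses of Lemma 3. Algorithm 1 therefore operates safely on it at the full disturbance level. For fixed $h$ and $\lambda\to1$, a scheme based on a linear tube cannot be initialized until the disturbances are reduced by a factor of order at least $\sqrt{n/(h(1-\lambda))}$.

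## VI. CONCLUSION

For symmetric convex sets and state measurements, we have determined the order of the worst-case conservatism of linear tubes when the time variation is measured but a priori unknown. From six states on, it grows with the square root of the horizon, or of the time constant of the required contraction, and it can be infinite. In the worst case, a linear controller needs a preview proportional to that time to keep the loss bounded. Safety and a regret bound of the form in [1] remain attainable with a nonlinear contractive tube.

Several questions are left open. We do not know the smallest state dimension at which the loss is unbounded, and we do not claim that the dependence on $n$ in (12) is sharp for $\tau<nh$. The upper bounds do not cover asymmetric constraints or noisy measurements. Finally, the set $\mathcal C$ in Algorithm 1 may be expensive to compute, so tractable families of nonlinear tubes are of interest.
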